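# Depth Efficiency of Rectifier Recurrent Networks without Matricizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks built from generalized tensor decompositions with the rectifier nonlinearity can be exponentially more compact than shallow networks. The known proof, due to Khrulkov, Hrinchuk and Oseledets, compares the ranks of matricized grid tensors. We give a simpler, self-contained proof based on two observations. Every output of a shallow network is a sum of numbers from one short list, and an RNN with a scalar hidden state can produce outputs that are linearly independent over the rationals. For $M$ templates and sequences of length $T$, the argument improves the lower bound on the shallow width from $\frac{2}{MT}\min(M,R)^{T/2}$, for RNNs of rank $R$, to $\frac{1}{MT}M^{T}$, already for rank one. This is optimal up to a factor of $T+1$.

## 1 Introduction

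A recurrent neural network (RNN) applies a nonlinearity after every element of its input, so a small network becomes deep on a long sequence. One way to measure the benefit is to ask how wide a shallow network must be to compute the same function. When the answer is exponentially large, one speaks of *depth efficiency*.

Khrulkov et al. (2019) established depth efficiency for generalized RNNs with the nonlinearity $\xi(x,y)=\max(x,y,0)$. Their Theorem 5.2 concerns inputs of even length $T$ assembled from $M$ templates. It states that, for every $R$, some RNN with ranks at most $R$ can be matched only by shallow networks of width at least

$$\frac{2}{MT}\min(M,R)^{T/2}.\tag{1}$$

Their proof first reshapes the outputs into a matrix by separating odd and even time steps. It then imports a bound on the rank of this matrix for shallow networks (Cohen & Shashua, 2016, Claim 9). Next it builds an RNN from two alternating cells, one that stores an input and one that compares it with the following input. Finally it computes the rank of the resulting matrix.

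Our goal is to prove the theorem without these steps. We use one type of cell, which takes a weighted average, and one fact of linear algebra: a spanning list is at least as long as a linearly independent one. We also give direct proofs of the two companion results of Khrulkov et al. (2019), their Theorems 5.1 and 5.3. No result from the works discussed below is assumed.

## 2 Related work

Cohen et al. (2016) used tensor decompositions to prove depth efficiency for convolutional networks with product pooling, and Khrulkov et al. (2018) did so for multiplicative RNNs. Cohen & Shashua (2016) introduced generalized decompositions and grid tensors in order to treat rectifiers. Khrulkov et al. (2019) carried that framework over to RNNs, and theirs is the only earlier proof of (1) that we know of. All of these separations rest on ranks of matricizations. The effect of stacking recurrent layers is a different question, studied by Levine et al. (2017) and Lizaire et al. (2026).

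Proving lower bounds through the dimension of a span over $\mathbb Q$ is an idea of Shoup & Smolensky (1996); see Kumar & Volk (2019) for an account. The closest use of it is by Krishnan & Mossel (2026). They prove lower bounds for ReLU networks with binary inputs using a product $\prod_i\theta_i(x_i)$ whose $2^n$ values are linearly independent over $\mathbb Q$. We use the same measure and the same kind of product, and claim neither as new.

Two smaller devices are also borrowed. Encoding a template by its complemented indicator vector appears in Cohen & Shashua (2016) and Khrulkov et al. (2019), and our choice of exponents is the classical Kronecker substitution. Our contribution is to observe that a rank-one rectifier cell computes such products exactly, and that this gives a short proof of (1) in a nearly optimal form.

## 3 Generalized tensor networks

We recall the setting of Khrulkov et al. (2019), written entry by entry. Throughout, $T\ge2$ need not be even, and $[M]=\{0,\dots,M-1\}$.

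### 3.1 Grid tensors

Fix *templates* $\mathbf x^{(m)}\in\mathbb R^N$, $m\in[M]$, and a feature map $f_\theta:\mathbb R^N\to\mathbb R^M$. As in that paper, we assume that the matrix $\mathbf F$ with rows $f_\theta(\mathbf x^{(m)})^\top$ is invertible. The *grid tensor* of a network with score function $\ell$ is

$$\Gamma(w)=\ell\big(\mathbf x^{(w_1)},\dots,\mathbf x^{(w_T)}\big),\qquad w=(w_1,\dots,w_T)\in[M]^T.$$

We say that the network *realizes* $\Gamma$.

### 3.2 Architectures

**Generalized shallow network.** A network of width (or rank) $K$ has weights $\lambda_r\in\mathbb R$ and $\mathbf v_r^{(t)}\in\mathbb R^M$. With $a_r^{(t)}(m)=\langle f_\theta(\mathbf x^{(m)}),\mathbf v_r^{(t)}\rangle$, its grid tensor is

$$\Gamma(w)=\sum_{r=1}^K\lambda_r\max\big(a_r^{(1)}(w_1),\dots,a_r^{(T)}(w_T),0\big).\tag{2}$$

**Generalized RNN.** A network with ranks $R_1,\dots,R_{T-1}$ has matrices $\mathbf C^{(t)}\in\mathbb R^{L\times M}$ and cores $\mathcal G^{(t)}\in\mathbb R^{L\times R_{t-1}\times R_t}$, where $R_0=R_T=1$. With $c_i^{(t)}(m)=[\mathbf C^{(t)}f_\theta(\mathbf x^{(m)})]_i$, its grid tensor is given by

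$$h^{(0)}=0,\qquad h_k^{(t)}=\sum_{i,j}\mathcal G^{(t)}_{ijk}\max\big(c_i^{(t)}(w_t),h_j^{(t-1)},0\big),\qquad \Gamma(w)=h^{(T)}.\tag{3}$$

The numbers $a_r^{(t)}(m)$ and $c_i^{(t)}(m)$ are the entries of $\mathbf F\mathbf v_r^{(t)}$ and $\mathbf C^{(t)}\mathbf F^\top$. Since $\mathbf F$ is invertible, they can be prescribed arbitrarily, and we will specify networks through them.

## 4 Main results

### 4.1 Universality

We first record that both architectures can realize every tensor. The proof is in Appendix A, and the lower bound does not depend on it.

**Theorem 4.1 (Universality).** *Every tensor $\mathcal H:[M]^T\to\mathbb R$ is realized by a generalized shallow network of width $M^{T-1}+1$, and also by a generalized RNN.*

### 4.2 Expressivity

The main theorem says that an RNN with only $T(M^2+M)$ weights can force nearly this width.

**Theorem 4.2 (Expressivity I).** *Let $M\ge2$. There is a generalized RNN with $L=M$ and all ranks equal to $1$ such that every generalized shallow network with the same grid tensor has width*

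$$K\ge\frac{M^T}{MT}.$$

This implies (1) for every $R\ge1$, because $M^T\ge2M^{T/2}\ge2\min(M,R)^{T/2}$. In the degenerate case $M=1$, the quantity (1) is at most $1$, so any rank-one RNN with nonzero output suffices.

The proof uses two lemmas, each verified in a few lines in Appendix A.

**Lemma 4.1.** *For every shallow network of width $K$ there is a list of $KMT$ real numbers such that each entry of its grid tensor is a sum of $K$ members of the list.*

The reason is that a maximum equals one of its arguments.

**Lemma 4.2.** *For any probability vectors $p^{(1)},\dots,p^{(T)}$ on $[M]$, some RNN with $L=M$ and all ranks equal to $1$ realizes*

$$\Gamma(w)=1-p^{(1)}_{w_1}p^{(2)}_{w_2}\cdots p^{(T)}_{w_T}.$$

Here the cell replaces the state $h$ by a weighted average of $h$ and $1$, and the current input selects the weight.

**Proof of Theorem 4.2.** Fix a transcendental number $z>0$. Apply Lemma 4.2 with

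$$p_i^{(t)}=z^{\,iM^{t-1}}/Z_t,\qquad i\in[M],$$

where $Z_t$ makes the entries sum to $1$. With $Z=Z_1\cdots Z_T$ we obtain

$$1-\Gamma(w)=z^{\,w_1+w_2M+\dots+w_TM^{T-1}}/Z.\tag{4}$$

Different sequences $w$ give different exponents, so the $M^T$ numbers (4) are linearly independent over $\mathbb Q$.

Suppose that a shallow network of width $K$ realizes $\Gamma$, and let $V\subset\mathbb R$ be the $\mathbb Q$-span of its list from Lemma 4.1. Then $V$ contains every $\Gamma(w)$. It contains $1$ as well, because $\sum_w\Gamma(w)=M^T-1$ is a nonzero integer. Hence $V$ contains all the numbers (4), and

$$M^T\le\dim_{\mathbb Q}V\le KMT.\qquad\blacksquare$$

By Theorem 4.1, no tensor requires more than $T+1$ times this width. Matricization ranks cannot detect the hardness of our example: it is the all-ones tensor minus a rank-one tensor, so each of its matricizations has rank at most $2$.

Transcendence only serves to shorten the argument. Appendix A also proves the following complement.

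**Proposition 4.1.** *The RNN above satisfies the bound of Theorem 4.2 for all but finitely many $z>0$. In particular, its cores can be taken rational. For each such $z$, the bound persists under all sufficiently small perturbations of the weights.*

Thus depth efficiency holds on an open set of RNNs. As Khrulkov et al. (2019) showed, it fails on another open set.

**Theorem 4.3 (Expressivity II).** *For every $L$ and all ranks, there is a nonempty open set of generalized RNNs whose grid tensors are realized by shallow networks of width $1$.*

The proof in Appendix A keeps their idea of letting the hidden state dominate the input. It replaces their perturbation calculation with explicit inequalities.

**Shared case.** Khrulkov et al. (2019) conjectured that (1) remains true under the constraint $\mathcal G^{(2)}=\dots=\mathcal G^{(T-1)}$. Our example confirms this for $R\ge T-1$, with the stronger bound. Keep the matrices $\mathbf C^{(t)}$ from the proof of Lemma 4.2, which do not depend on $t$. Take all ranks equal to $T-1$, write $\mathcal G$ for the common middle core, and let the only nonzero core entries be

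$$\mathcal G^{(1)}_{i,1,1}=p_i^{(1)},\qquad \mathcal G_{i,k-1,k}=p_i^{(k)}\quad(2\le k\le T-1),\qquad \mathcal G^{(T)}_{i,T-1,1}=p_i^{(T)}.$$

For $t<T$, the coordinate $h^{(t)}_t$ obeys the scalar recursion (5) below, and the last core performs its final step. The grid tensor is therefore unchanged. We make no claim about shared cores of smaller rank.

## 5 Conclusion

Depth efficiency of generalized rectifier RNNs follows from counting the rationally independent numbers that a network can output. The count needs no matricizations, applies to a scalar hidden state, and determines the worst-case shallow width up to a factor of $T+1$.

Like the original theorem, ours concerns exact realization. Our cores require high precision, whereas those of the original example have small integer entries. It would be interesting to know whether width of order $M^{T-1}/T$ can be forced with low-precision weights, or when a fixed approximation error is allowed.

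## A Proofs

The first two proofs complete the argument for Theorem 4.2. The other three concern the companion results.

**Proof of Lemma 4.1.** Take the list

$$b_{r,t,m}=\lambda_r\max\big(a_r^{(t)}(m),0\big),\qquad 1\le r\le K,\quad 1\le t\le T,\quad m\in[M].$$

The $r$-th summand of (2) equals $b_{r,t,w_t}$ for any $t$ that maximizes $a_r^{(t)}(w_t)$. $\blacksquare$

**Proof of Lemma 4.2.** For $i\in[M]$, set $c_i^{(t)}(m)=\mathbf 1[m\ne i]$ and $\mathcal G^{(t)}_{i11}=p_i^{(t)}$. If $h^{(t-1)}\in[0,1]$, then (3) reads

$$h^{(t)}=\sum_{i\in[M]}p_i^{(t)}\max\big(\mathbf 1[w_t\ne i],h^{(t-1)},0\big)=p^{(t)}_{w_t}h^{(t-1)}+\big(1-p^{(t)}_{w_t}\big).\tag{5}$$

Thus $h^{(t)}\in[0,1]$ and $1-h^{(t)}=p^{(t)}_{w_t}\big(1-h^{(t-1)}\big)$. The claim follows by induction from $h^{(0)}=0$. $\blacksquare$

**Proof of Theorem 4.1.** Let $B=\max_w|\mathcal H(w)|$. For each $y\in[M]^{T-1}$, consider the shallow unit

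$$U_y(w)=\max\big(2B\,\mathbf 1[w_1\ne y_1],\ \dots,\ 2B\,\mathbf 1[w_{T-1}\ne y_{T-1}],\ \mathcal H(y,w_T)+B,\ 0\big).$$

It equals $\mathcal H(w)+B$ if $y=(w_1,\dots,w_{T-1})$, and $2B$ otherwise. Hence $\sum_yU_y$ differs from $\mathcal H$ by a constant. One more unit, identically $1$ and taken with a suitable coefficient, removes that constant.

An RNN can run the $K$ units of any shallow network in parallel, as in Khrulkov et al. (2019). Take $L=R_1=\dots=R_{T-1}=K$ and $c_r^{(t)}=a_r^{(t)}$, and let the only nonzero core entries be

$$\mathcal G^{(1)}_{r1r}=1,\qquad \mathcal G^{(t)}_{rrr}=1\quad(1<t<T),\qquad \mathcal G^{(T)}_{rr1}=\lambda_r.$$

Then $h_r^{(t)}=\max\big(a_r^{(1)}(w_1),\dots,a_r^{(t)}(w_t),0\big)$ for $t<T$, and $h^{(T)}$ is the sum (2). $\blacksquare$

**Proof of Proposition 4.1.** By the proof of Lemma 4.1, the grid tensor of a shallow network of width $K$ lies in the column space of an $M^T\times KMT$ matrix of zeros and ones. There are finitely many such matrices with $KMT<M^T$. Hence all tensors realized with width below the bound lie in a finite union $W$ of linear hyperplanes of $\mathbb R^{M^T}$.

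Let $\Gamma_z$ be the tensor defined by (4), and note that $Z=\sum_{n=0}^{M^T-1}z^n$. The entries of $Z\Gamma_z$ are the $M^T$ polynomials $Z-z^n$, $0\le n<M^T$. Their sum is $(M^T-1)Z$, so their real span contains all $M^T$ monomials $z^n$. They are therefore linearly independent over $\mathbb R$.

Substituting $Z\Gamma_z$ into the equation of a hyperplane thus gives a nonzero polynomial in $z$. It follows that $\Gamma_z\in W$ for only finitely many $z>0$. Finally, $W$ is closed and (3) is continuous in the weights, so a grid tensor outside $W$ stays outside under small perturbations. $\blacksquare$

**Proof of Theorem 4.3.** Consider the RNNs satisfying

$$1<c_i^{(t)}(m)<2,\qquad \mathcal G^{(t)}_{ijk}>2\qquad\text{for all indices.}$$

This set is nonempty and open, also when $\mathbf F$ is allowed to vary among invertible matrices. It contains networks with shared weights.

Every coordinate of $h^{(1)}$ exceeds $2$ and depends only on $w_1$. If the same holds for $h^{(t-1)}$, then each maximum in (3) equals $h_j^{(t-1)}$, so it holds for $h^{(t)}$ too. Thus $\Gamma(w)=g(w_1)$ for a positive function $g$. This is (2) with $K=1$, $\lambda_1=1$, $a_1^{(1)}=g$ and $a_1^{(t)}=0$ for $t>1$. $\blacksquare$
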